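# Exact Finite-Time Sampling of the Limiting Beliefs in Social Learning with Uncertain Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning with uncertain models, beliefs converge to positive values that depend on the unknown signal distributions. We ask whether a network can stop after finitely many observations and declare a random hypothesis whose law is *exactly* the normalized limit. We construct such a rule and implement it over time-varying directed graphs. When each agent has equally many training samples for all hypotheses, its expected number of observations is within a constant factor of that of every exact rule, at every instance. The factor depends only on the number of hypotheses and the smallest signal probability. Optimality extends to unequal training, provided each agent has a best-trained hypothesis that keeps non-negligible belief. Unequal training has a price: in a basic example with $m$ agents, it reduces the speedup from $m$ to $\sqrt m$.

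## I. Introduction

Non-Bayesian social learning describes agents who combine private signals with their neighbors' beliefs through simple averaging rules [1]. With precisely known likelihoods, the beliefs concentrate on the state of the world. Uribe, Hare, Kaplan and Jadbabaie [2], [3] replaced these likelihoods by models built from finitely many training samples. Each belief then converges to a geometric mean of monomials in the unknown signal probabilities.

Consider the dice of [2]. Every agent rolls several labeled dice finitely many times, and then keeps rolling an unlabeled one. Suppose the group must name a die by drawing from its beliefs, as agents do in [4]. A draw from the current beliefs has, in general, the wrong law, and no finite number of rolls reveals the limiting ones. Can the group nevertheless act after finitely many rolls exactly as it would after infinitely many? If so, how many rolls does it need?

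For precise likelihoods of full support the answer is no. Beliefs may stabilize in finite time [5], but a terminal decision that is possible under one state is possible under all of them. We show that with uncertain models the answer is yes.

Such a rule is a *Bernoulli factory* [6], [7]. The closest constructions concern rational functions of a die's probabilities [8], [9]; the general cost bound in [9, Prop. 3.10] is exponential in the degree. A direct Bernoulli race [10] waits until all agents reproduce their training records at once, which takes time exponential in the number of agents. Polynomial costs are known for certain products of odds [11] and for vertices of polytopes [12]. Powers of a single distribution are treated in [13]. Optimality results exist for power series in one coin, including fractional powers [14], and for linear functions [15]. The limit in [2] involves many dice, unbounded and unequal degrees, and fractional exponents. We know of no earlier determination of its sampling cost.

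This paper contributes an exact sampler for that limit and a three-term formula for the optimal cost. The main tool is a procedure that simulates a multinomial histogram with *non-integer* counts. We borrow three ideas: cancelling an unknown factor with an auxiliary sample, as in the exchange algorithm [16]; turning coin flips into Gamma variables, as in [17]; and Ingster's random-sign mixtures for lower bounds [18].

**Notation:** The index $j$ denotes agents, $l$ symbols, and $\theta,\nu$ hypotheses. For a nonnegative vector $x$, we write $|x|=\sum_l x_l$ and $p^x=\prod_l p_l^{x_l}$. For arrays, the product also runs over agents. For real $x\ge0$,
$$b(x)=\frac{\Gamma(|x|+1)}{\prod_l\Gamma(x_l+1)},\qquad \mathrm{Mult}(x;p)=b(x)\,p^x .$$
Finally, $\mathrm{Beta}(x)=\prod_l\Gamma(x_l)/\Gamma(|x|)$ and $\mathbb N=\{0,1,\dots\}$.

## II. Problem Formulation, Algorithm, and Results

There are $m$ agents, $M\ge2$ symbols, and a set $\Theta$ of $K\ge2$ hypotheses. At each time step, agent $j$ observes a symbol with unknown law $p^j$, independently over time and agents. Let $\mathcal P$ be the set of all $p=(p^1,\dots,p^m)$ with positive entries. Agent $j$ holds a training histogram $Z^j_\theta\in\mathbb N^M$ of size $R^j_\theta=|Z^j_\theta|$ for each hypothesis. These histograms are fixed and arbitrary.

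By [2, Theorem 1], every agent's belief in $\theta$ converges almost surely to
$$\prod_{j=1}^m\left(\frac{\mathrm{Beta}(\mathbf 1)}{\mathrm{Beta}(Z^j_\theta+\mathbf 1)}\,(p^j)^{Z^j_\theta}\right)^{\gamma},\qquad \gamma=\frac1m .$$
We allow any $\gamma>0$; the choice $\gamma=1$ gives the centralized likelihood ratio. Normalizing and cancelling common factors yields the target
$$f_\theta(p)=\frac{c_\theta\,p^{z_\theta}}{\sum_\nu c_\nu\,p^{z_\nu}},\tag{1}$$
where
$$z^j_{\theta l}=\gamma\big(Z^j_{\theta l}-\min_\nu Z^j_{\nu l}\big),\qquad c_\theta=\prod_j\mathrm{Beta}(Z^j_\theta+\mathbf 1)^{-\gamma}.$$
An agent whose $K$ histograms coincide drops out of (1). We call the other agents *active* and assume that there are $m_0\ge1$ of them. From now on, $j$ ranges over active agents. Put
$$\zeta=\max_{\theta,j,l}z^j_{\theta l},\qquad W=\zeta+\log(1+m_0).$$

An **exact sampler** is a stopping time $\tau$ together with a decision $\hat\theta$ made at time $\tau$, such that
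$$\mathbb P_p(\tau<\infty,\ \hat\theta=\theta)=f_\theta(p)\qquad\text{for all }\theta\in\Theta,\ p\in\mathcal P.$$
It may use the signals of all agents, and auxiliary randomness whose law does not depend on $p$.

Section III constructs a local procedure $\mathsf{Hist}(z,k)$ for real $z\ge0$. It returns each $n\in\mathbb N^M$ with $|n|=k$ with probability $\mathrm{Mult}(n+z;p^j)$, and otherwise reports failure.

**Algorithm 1.** For $k=\lceil W\rceil,\,2\lceil W\rceil,\,4\lceil W\rceil,\dots$, run the following trial $6K$ times, always with fresh signals. Output the first accepted proposal.

1. Propose $\theta$ uniformly from $\Theta$.
2. Each active agent $j$ runs $\mathsf{Hist}(z^j_\theta,k)$ to obtain $n^j$. Reject if any agent fails.
3. Accept with probability
$$\frac{w_\theta(n)}{\sum_\nu w_\nu(n)},\qquad w_\nu(n)=\frac{c_\nu}{\prod_j b(n^j+z^j_\nu)}.\tag{2}$$

**Remark 1.** Suppose $\gamma=1$ and each agent's training sizes are equal. Step 2 then amounts to observing a histogram $N^j$ and subtracting $z^j_\theta$. Whenever $N^j\ge Z^j_\theta$ for all $j$, (2) is the normalized product of the uncertain likelihood ratios of [2], evaluated at $N^j-Z^j_\theta$. Thus a proposal is judged by the usual beliefs after its own training rolls have been removed from the observations.

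**Assumption 1.** For every $i\ge0$, the union of the directed communication graphs at times $iB,\dots,(i+1)B-1$ is strongly connected. Agents have identifiers, know $m$, and can forward real-valued messages.

To describe the cost, fix $p$, write $f_\theta=f_\theta(p)$, and let $\omega$ maximize $f_\theta$. Define
$$\Delta^j_{\theta\nu}=z^j_\theta-z^j_\nu,\qquad s^j_{\theta\nu}=\gamma(R^j_\theta-R^j_\nu),\qquad g^j_{\theta\nu}=\Delta^j_{\theta\nu}-s^j_{\theta\nu}\,p^j,$$
$$V_{\theta\nu}=\sum_{j,l}\frac{(g^j_{\theta\nu,l})^2}{p^j_l},\qquad L_\nu=\log\frac{e}{f_\nu}\ge1 .$$
Let $s_{\theta\nu}$ be the vector $(s^j_{\theta\nu})_j$, and set
$$F=\max_\nu\frac{V_{\omega\nu}}{L_\nu},\qquad U=\max_\nu\frac{\|s_{\omega\nu}\|_2}{\sqrt{L_\nu}},\qquad T(p)=F+U+W .$$

**Theorem 1.** *Algorithm 1 is an exact sampler. If all entries of $p$ are at least $\alpha>0$, then*
$$\mathbb E_p\tau\le C\,T(p),$$
*where $C$ depends only on $K$ and $\alpha$. Under Assumption 1, all agents obtain the same exact sample in expected time at most $C\,T(p)+2mB$.*

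**Theorem 2.** *Let all entries of $p$ be at least $\alpha>0$. Suppose that every active agent $j$ has a hypothesis $\theta_j$ with*
$$R^j_{\theta_j}=\max_\nu R^j_\nu\qquad\text{and}\qquad f_{\theta_j}(p)\ge\kappa>0.\tag{3}$$
*Then every exact sampler satisfies $\mathbb E_p\tau\ge c\,T(p)$, where $c>0$ depends only on $K$, $\alpha$ and $\kappa$.*

Condition (3) holds with $\kappa=1/K$ whenever each agent rolled all of its dice equally often. For arbitrary training sizes, it holds with $\kappa=\min_\theta f_\theta$. The algorithm knows neither $\alpha$ nor $\kappa$, whereas the lower bound applies even to a centralized sampler tuned to the given $p$. The constants are uniform in $m$, $\gamma$ and the training data.

The term $F$ is the time needed to resolve the first-order noise in the log-odds. The term $U$ is the price of unequal training. The term $W$ arises because an exact sampler can name $\theta$ only after seeing each symbol at least as often as its exponent in $z_\theta$.

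For the beliefs of [2], take $\gamma=1/m$ and $R=\max R^j_\theta$. Then $V_{\theta\nu}\le2R^2/(\alpha m)$, $\|s_{\theta\nu}\|_2\le R/\sqrt m$ and $\zeta\le R/m$. Hence $O(R^2/m+\log(1+m))$ signals per agent always suffice in expectation. If $f_\nu\le e^{-\delta R}$ for all $\nu\ne\omega$ and a fixed $\delta>0$, this improves to $O(R/m+\log(1+m))$.

## III. Single-Agent Sampling with Fractional Counts

This section concerns one agent, so we omit its index. Let $p_l\ge\alpha$ for all $l$, which implies $M\le1/\alpha$. Let $z\in[0,\zeta]^M$ and $k\in\mathbb N$.

### A. The Fractional Histogram

The procedure $\mathsf{Hist}(z,k)$ has two stages. In each, the agent starts a private unit-rate Poisson clock at zero and stamps successive fresh symbols with its arrival times. The stamps carried by the different symbols $l$ form independent Poisson processes of rates $p_l$.

*Stage 1.* Read symbols until each $l$ has appeared $\lceil z_l\rceil$ times. Let $D_l$ be the stamp of the $\lceil z_l\rceil$-th appearance of $l$, with $D_l=0$ if $z_l=0$. If $z_l$ is not an integer, multiply $D_l$ by an independent Beta variable with parameters $z_l$ and $\lceil z_l\rceil-z_l$. By the Beta–Gamma identity, the $D_l$ are now independent Gamma variables with shapes $z_l$ and rates $p_l$. Put $D=\max_lD_l$.

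*Stage 2.* Count an appearance of $l$ only if its stamp exceeds $D_l$. Let $N(t)$ be the histogram counted up to clock time $t$. If $|N(D)|>k$, report failure. Otherwise, return $N(t)$ at the first $t\ge D$ with $|N(t)|=k$.

**Lemma 3.** *The procedure returns each $n\in\mathbb N^M$ with $|n|=k$ with probability $\mathrm{Mult}(n+z;p)$. It reads at most $k+Y+Y'$ symbols and fails only if $Y'>k$, where*
$$\mathbb Ee^{\alpha Y/4}\le M2^{\zeta+1},\qquad \mathbb Ee^{\alpha Y'/4}\le M2^{\zeta+1}.\tag{4}$$

*Proof.* For the analysis, let Stage 2 run forever. If $z_l>0$, then
$$\begin{aligned}\mathbb P(D_l\le t,\,N_l(t)=n_l)&=\int_0^t\frac{p_l^{z_l}u^{z_l-1}e^{-p_lu}}{\Gamma(z_l)}\cdot\frac{(p_l(t-u))^{n_l}e^{-p_l(t-u)}}{n_l!}\,du\\&=\frac{(p_lt)^{n_l+z_l}e^{-p_lt}}{\Gamma(n_l+z_l+1)}.\end{aligned}$$
The last expression is also correct when $z_l=0$. Multiplying over $l$ and integrating gives
$$\int_0^\infty\mathbb P(D\le t,\,N(t)=n)\,dt=\frac{p^{n+z}\int_0^\infty t^{k+|z|}e^{-t}\,dt}{\prod_l\Gamma(n_l+z_l+1)}=\mathrm{Mult}(n+z;p).$$
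The left side is the expected time spent at $n$ from time $D$ on. After $D$ every symbol is counted, so a visit to $n$ lasts an exponential time of mean one and is never repeated. The left side therefore equals the probability of a visit, which is the probability of returning $n$.

Let $Y$ be the number of symbols read in Stage 1, and $Y'$ the number of Stage 2 stamps in $[0,D]$. Only (4) remains to be proved. Put $\lambda=\alpha/4$. The waiting time $X$ for one appearance of $l$ satisfies
$$\mathbb Ee^{\lambda X}=\frac{p_l}{p_l-1+e^{-\lambda}}\le\frac{p_l}{p_l-\lambda}\le2.$$
Since $Y$ is the maximum over $l$ of a sum of $\lceil z_l\rceil$ independent waiting times, its bound follows. Given $D$, the variable $Y'$ is Poisson with mean $D$. As $e^\lambda-1\le\alpha/2$, we get $\mathbb Ee^{\lambda Y'}\le\sum_l\mathbb Ee^{\alpha D_l/2}\le M2^\zeta$. ∎

**Corollary 4.** *Let $\mathcal X$ be a set of nonnegative real vectors that have the same sum $h>0$ and differ by integer vectors. Put $\xi(x)=\|x/h-p\|_\infty$. For $\eta>0$ and $0\le\beta\le h$,*
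$$\sum_{x\in\mathcal X:\ \xi(x)>\eta}\mathrm{Mult}(x;p)\le2Me^{-2h\eta^2},\tag{5}$$
$$\sum_{x\in\mathcal X}\mathrm{Mult}(x;p)\,e^{\beta\xi(x)^2}\le e^{2M\beta/h}.\tag{6}$$

*Proof.* Apply Lemma 3 with $z$ equal to the common fractional part of the vectors. It gives $\sum_{\mathcal X}\mathrm{Mult}(x;q)\le1$ for every positive probability vector $q$. Choose $q$ by multiplying $p_l$ by $e^u$ and renormalizing. Then, by Hoeffding's lemma,
$$\sum_{\mathcal X}\mathrm{Mult}(x;p)e^{ux_l}\le(1-p_l+p_le^u)^h\le e^{h(up_l+u^2/8)}.$$
Chernoff's bound and a union bound give (5). Next, write $e^{\beta\xi^2}=1+\int_0^\infty\beta e^{\beta u}\mathbf 1\{\xi^2>u\}\,du$. By (5), the sum in (6) is at most $1+2M\beta/(2h-\beta)\le e^{2M\beta/h}$. ∎

### B. The Overlap of Two Shifted Histograms

For $k\ge1$, define
$$G=\{n\in\mathbb N^M:\ |n|=k,\ \min_l(n_l+z_l)\ge\alpha k/2\}.$$
Lemma 3 and (5), with $h=k+|z|$ and $\eta=\alpha/2$, give
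$$\sum_{n\in G}\mathrm{Mult}(n+z;p)\ge1-M2^{\zeta+1}e^{-\alpha k/4}-2Me^{-\alpha^2k/2}.\tag{7}$$

**Lemma 5.** *Let $z'\in[0,\zeta]^M$, $\Delta=z-z'$, $s=\sum_l\Delta_l$ and $g=\Delta-sp$. Put $C_1=90/\alpha^3$. If $k\ge\max(1,C_1\zeta)$, then*
$$\sum_{n\in G}\frac{\mathrm{Mult}(n+z;p)^2}{\mathrm{Mult}(n+z';p)}\le\exp\left\{C_1\left(\frac{\|g\|_2^2}{k}+\frac{s^2}{k^2}\right)\right\}.$$

*Proof.* Fix $n\in G$. Put $x=n+z$, $h=|x|\ge k$, $x'=x+\Delta$ and $h'=h+s$. Since $\zeta\le\alpha k/4$ and $|s|\le\zeta/\alpha\le k/4$, every point $y=x+t\Delta$ with $|t|\le1$ satisfies
$$y_l\ge\alpha k/4,\qquad 3h/4\le|y|\le5h/4.$$
Let $\phi(t)=\log\mathrm{Mult}(x+t\Delta;p)$. The bounds $1/(u+1)\le(\log\Gamma)''(u+1)\le1/u$ yield
$$-\phi''(t)\le\sum_l\frac{\Delta_l^2}{y_l}-\frac{s^2}{|y|+1}\le\sum_l\frac{(\Delta_l-sy_l/|y|)^2}{y_l}+\frac{s^2}{|y|^2}.$$
The vector $|y|\Delta-sy$ does not depend on $t$. Evaluating it at $t=1$ gives
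$$\Delta-\frac{sy}{|y|}=\frac{h'}{|y|}\left(g-s\Big(\frac{x'}{h'}-p\Big)\right).$$
Since $h'/|y|\le2$, it follows that
$$-\phi''(t)\le J(x'):=\frac{32\|g\|_2^2}{\alpha k}+\frac{2s^2}{k^2}+\beta\,\xi(x')^2,\qquad \beta=\frac{32Ms^2}{\alpha k},$$
where $\xi(x')=\|x'/h'-p\|_\infty$. Therefore
$$2\phi(0)-\phi(-1)-\phi(1)=-\int_{-1}^1(1-|t|)\phi''(t)\,dt\le J(x').$$
So the summand in the lemma is at most $\mathrm{Mult}(x';p)e^{J(x')}$.

The assumption on $k$ gives $\beta\le32\zeta^2/(\alpha^4k)\le3k/4\le h'$. We may thus apply (6) to the points $x'$. The result follows because $2M\beta/h'\le86s^2/(\alpha^3k^2)$. ∎

## IV. Exactness and Optimality of the Social Sampling Rule

### A. Exactness and the Upper Bound

*Proof of Theorem 1.* Constants in this proof depend only on $K$ and $\alpha$.

*The law of a trial.* At level $k$, proposal $\theta$ produces $n=(n^j)_j$ with probability
$$Q_\theta(n)=\prod_j\mathrm{Mult}(n^j+z^j_\theta;p^j).$$
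By (2), $w_\nu(n)=c_\nu p^{z_\nu}p^n/Q_\nu(n)$. As a function of $\nu$, this is proportional to $f_\nu/Q_\nu(n)$. Hence
$$Q_\theta(n)\,\frac{w_\theta(n)}{\sum_\nu w_\nu(n)}=f_\theta H(n),\qquad H(n)=\Big(\sum_\nu\frac{f_\nu}{Q_\nu(n)}\Big)^{-1}.$$
A trial therefore returns $\theta$ with probability $f_\theta\rho_k/K$, where $\rho_k=\sum_nH(n)$ does not depend on $\theta$. The trials are independent, so summing over the first accepted one gives
$$\mathbb P_p(\tau<\infty,\ \hat\theta=\theta)=f_\theta\,\mathbb P_p(\tau<\infty).\tag{8}$$

*The acceptance probability.* Let $\mathbf G$ be the product over agents of the sets $G$ associated with $z^j_\omega$. Suppose $k\ge C_2T(p)$, with $C_2$ large enough. Since $T(p)\ge\zeta+\log(1+m_0)$, (7) and a union bound give $Q_\omega(\mathbf G)\ge0.9$.

We also have $\sum_j\|g^j_{\omega\nu}\|_2^2\le V_{\omega\nu}\le FL_\nu$ and $\|s_{\omega\nu}\|_2^2\le U^2L_\nu$. Multiplying the bounds of Lemma 5 over agents gives
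$$\sum_{n\in\mathbf G}\frac{Q_\omega(n)^2}{Q_\nu(n)}\le\exp\left\{C_1L_\nu\Big(\frac Fk+\frac{U^2}{k^2}\Big)\right\}\le e^{L_\nu/K}.$$
Consequently, by concavity,
$$\sum_{n\in\mathbf G}\frac{Q_\omega(n)^2}{H(n)}\le\sum_\nu f_\nu e^{L_\nu/K}=e^{1/K}\sum_\nu f_\nu^{1-1/K}\le(eK)^{1/K}\le e.$$
The Cauchy–Schwarz inequality now gives $\rho_k\ge Q_\omega(\mathbf G)^2/e>1/4$. Thus all $6K$ trials at this level are rejected with probability at most $e^{-3/2}<1/4$.

*The expected time.* A trial lasts until its slowest agent finishes. By (4) and Jensen's inequality, its expected length is at most
$$k+\frac8\alpha\log\big(m_0M2^{\zeta+1}\big)\le C_3k,$$
because every level has $k\ge W$. Let $k_*$ be the first level that is at least $C_2T(p)$, so that $k_*=O(T(p))$. The length of a trial is independent of whether it is reached. Hence
$$\mathbb E_p\tau\le6KC_3\Big(k_*+\sum_{i\ge0}4^{-i}2^ik_*\Big)=O(T(p)).$$
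Every $p\in\mathcal P$ has a positive smallest entry, so $\tau<\infty$ almost surely for every $p$. Exactness follows from (8).

*The network.* A flooded message reaches everyone within $mB$ steps, since these steps contain $m-1$ complete connectivity windows. Initially, each agent floods $\max_{\theta,l}z^j_{\theta l}$, which lets everyone compute $W$. One agent also floods a random seed that determines all proposals and acceptance variables.

Each agent then performs its parts of successive trials without waiting for verdicts. After each one, it floods either a failure report or its $K$ factors $\mathrm{Beta}(Z^j_\nu+\mathbf 1)^{-\gamma}/b(n^j+z^j_\nu)$. Everyone evaluates the trials in order and finds the same first acceptance. An agent's accumulated work is at most the sum of the trial lengths. Communication therefore adds at most $mB$ steps at each end. ∎

### B. The Lower Bound

Fix any exact sampler and a point $p$ as in Theorem 2. We may assume $\mathbb E_p\tau<\infty$. Call $\theta$ *heavy* if $f_\theta\ge\kappa$; thus $\omega$ and all $\theta_j$ are heavy. Put
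$$t=\lfloor2\,\mathbb E_p\tau/\kappa\rfloor,\qquad a=1+2/\kappa,\qquad A_\theta=\{\hat\theta=\theta,\ \tau\le t\}.$$
By Markov's inequality,
$$\mathbb P_p(A_\theta)\ge\kappa/2\qquad\text{for every heavy }\theta.\tag{9}$$
It suffices to prove $T(p)=O(t)$. We first give three auxiliary lemmas.

**Lemma 6.** *Almost surely on $\{\hat\theta=\theta\}$, each agent $j$ has seen each symbol $l$ at least $z^j_{\theta l}$ times by time $\tau$.*

*Proof.* Fix integers $i$ and $d<z^j_{\theta l}$. Let $E$ be the event that $\hat\theta=\theta$, $\tau=i$, and agent $j$ has seen $l$ exactly $d$ times. Form $q$ from $p$ by lowering $p^j_l$ to $\varepsilon$ and scaling up the other entries of $p^j$ proportionally. A change of measure gives $f_\theta(q)\ge\mathbb P_q(E)\ge\varepsilon^d\,\mathbb P_p(E)$.

Some $\nu$ has $z^j_{\nu l}=0$, so $f_\theta(q)\le f_\theta(q)/f_\nu(q)=O(\varepsilon^{z^j_{\theta l}})$. Letting $\varepsilon\to0$ shows that $\mathbb P_p(E)=0$. ∎

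Let $P_q^t$ denote the law under $q$ of the signals in the first $t$ steps.

**Lemma 7.** *Let $\theta$ be heavy and $\nu\in\Theta$. Let $\pi$ be a finitely supported distribution on $\mathcal P$ with $\int(q/p)^{\Delta_{\theta\nu}}\,d\pi(q)\le e^{-aL_\nu}$. Then*
$$D_{KL}\Big(P_p^t\,\Big\|\int P_q^t\,d\pi(q)\Big)\ge L_\nu/4.$$

*Proof.* By exactness and (1),
$$\mathbb P_q(A_\theta)\le\frac{f_\theta(q)}{f_\nu(q)}\le e^{L_\nu}(q/p)^{\Delta_{\theta\nu}}.$$
So $A_\theta$ has probability at most $e^{-2L_\nu/\kappa}$ under the mixture. The divergence between Bernoulli laws with means $x$ and $y$ is at least $x\log(1/y)-\log2$. Data processing and (9) give the lower bound $L_\nu-\log2\ge L_\nu/4$. ∎

**Lemma 8.** *For one agent, let $q_\sigma=p+\sigma\varepsilon(e_1-e_2)$, where $\sigma$ is a uniform sign, $e_1,e_2$ are coordinate vectors, and $0\le\varepsilon\le\alpha/2$. Then*
$$D_{KL}\big(p^{\otimes t}\,\|\,\mathbb E_\sigma q_\sigma^{\otimes t}\big)\le20t^2\varepsilon^4/\alpha^3.$$

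*Proof.* Put $v=(\varepsilon/p_1,-\varepsilon/p_2,0,\dots,0)$ and $\bar v=\varepsilon/\alpha\le1/2$. After symbols $S_1,\dots,S_i$, the posterior mean of $\sigma$ is $\tanh X_i$, where $X_i=\sum_{r\le i}\operatorname{artanh}v_{S_r}$. Under $p$, the summands are independent and bounded by $2\bar v$. Their mean is at most $\bar v^2$ in absolute value, because $\sum_lp_lv_l=0$. For $i\le t$, therefore,
$$\mathbb E_p\tanh^2X_i\le\min\{1,\ 4t\bar v^2+t^2\bar v^4\}\le5t\bar v^2.$$
The mixture predicts the next symbol with law $p+\varepsilon(\tanh X_i)(e_1-e_2)$. By $D_{KL}\le\chi^2$, the divergence from $p$ to this law is at most $(4\varepsilon^2/\alpha)\tanh^2X_i$. The chain rule finishes the proof. ∎

*Proof of Theorem 2.* Constants now depend only on $K$, $\alpha$ and $\kappa$.

*The term $W$.* By (3), $|z^j_{\theta_j}|\ge|z^j_\nu|$ for all $\nu$. Hence
$$\max_lz^j_{\theta_jl}\ge\frac1M\max_{\nu,l}z^j_{\nu l}>0 .$$
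Lemma 6 and (9) imply $t\ge\max(1,\zeta/M)$.

Some heavy $\theta$ equals $\theta_j$ for at least $m_0/K$ agents. On $A_\theta$, each of them must see a prescribed symbol within $t$ steps. They miss their symbols independently, each with probability at least $\alpha^t$. Thus $\kappa/2\le\exp(-\alpha^tm_0/K)$, or
$$\log m_0\le t\log(1/\alpha)+\log\big(K\log(2/\kappa)\big).$$
Together these bounds give $W=O(t)$.

*The term $F$.* If $F<8a\zeta/\alpha$, then $F=O(t)$ already. Otherwise, choose $\nu$ attaining $F$, drop the subscripts $\omega\nu$, and write $L=L_\nu$. Set
$$\varepsilon=2a/F,\qquad q=p-\varepsilon g .$$
Each $g^j$ sums to zero, and $|g^j_l|/p^j_l\le2\zeta/\alpha$. Hence $\varepsilon|g^j_l|/p^j_l\le1/2$, so $q\in\mathcal P$ and $q\ge p/2$.

We have $\sum_{j,l}\Delta^j_lg^j_l/p^j_l=V=FL$. Also, $|\log(1-u)+u|\le u^2$ for $|u|\le1/2$. Therefore
$$\log(q/p)^\Delta\le-\varepsilon V+\varepsilon^2V\zeta/\alpha\le-\varepsilon V/2=-aL.$$
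Apply Lemma 7 to the point mass at $q$, and use $D_{KL}\le\chi^2$ for each signal. This gives
$$L/4\le2t\varepsilon^2V=8a^2tL/F,$$
so $F\le32a^2t$.

*The term $U$.* Let $s^+$ denote the entrywise positive part of $s$, and define
$$\bar U=\max_{\theta\text{ heavy},\ \nu}\ \frac{\|s^+_{\theta\nu}\|_2}{\sqrt{L_\nu}}.$$
For each agent, $|s^j_{\omega\nu}|\le s^j_{\theta_j\nu}+s^j_{\theta_j\omega}$, and both terms are nonnegative. Since $L_\omega\le L_\nu$, it follows that $U\le2K\bar U$. We already know that $F+W=O(t)$. So we may assume $\bar U\ge C_4(F+W)$ for a large constant $C_4$.

Choose $(\theta,\nu)$ attaining $\bar U$, drop these subscripts, and write $L=L_\nu$. From $g_{\theta\nu}=g_{\omega\nu}-g_{\omega\theta}$ and $L_\theta\le\log(e/\kappa)$, we obtain
$$\sum_j\|g^j\|_2^2\le V\le2F(L+L_\theta)=O(FL).\tag{10}$$
Let $\pi$ be the law of the array
$$q^j=p^j+\sigma_j\varepsilon_j(e_1-e_2),\qquad \varepsilon_j=\sqrt{a\,(s^j)^+}\big/\bar U,$$
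where the $\sigma_j$ are independent uniform signs. Then
$$\sum_js^j\varepsilon_j^2=aL,\qquad\sum_j\varepsilon_j^4=\frac{a^2L}{\bar U^2},\qquad\max_j\varepsilon_j^2\le\frac{aM\zeta}{\bar U^2}.\tag{11}$$
Since $W\ge\max(\zeta,\log2)$, a large $C_4$ ensures $\varepsilon_j\le\alpha/2$.

Split $\Delta^j=s^jp^j+g^j$. For the first part, Pinsker's inequality gives
$$(q^j/p^j)^{s^jp^j}=e^{-s^jD_{KL}(p^j\|q^j)}\le e^{-2s^j\varepsilon_j^2},$$
with both sides equal to one if $s^j\le0$. For the second part,
$$\log(q^j/p^j)^{g^j}\le\sigma_j\varepsilon_j\Big(\frac{g^j_1}{p^j_1}-\frac{g^j_2}{p^j_2}\Big)+\frac{2\varepsilon_j^2\|g^j\|_2}{\alpha^2}.$$
Average over the signs using $\cosh u\le e^{u^2/2}$. Then (10), (11) and Cauchy–Schwarz give
$$\begin{aligned}\log\int(q/p)^\Delta\,d\pi&\le-2aL+\frac1{\alpha^2}\sum_j\varepsilon_j^2\big(\|g^j\|_2^2+2\|g^j\|_2\big)\\&\le-2aL+aL\cdot O\Big(\frac{\zeta F}{\bar U^2}+\frac{\sqrt F}{\bar U}\Big).\end{aligned}$$
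Both $\sqrt{\zeta F}$ and $\sqrt F$ are at most $F+W$. So the right side is at most $-aL$ when $C_4$ is large, and Lemma 7 applies.

The mixture is a product over agents. Lemma 8 and (11) therefore yield
$$\frac L4\le\frac{20t^2}{\alpha^3}\sum_j\varepsilon_j^4=\frac{20a^2t^2L}{\alpha^3\bar U^2}.$$
Thus $U\le2K\bar U=O(t)$. All three terms of $T(p)$ are $O(t)$, and $t\le2\mathbb E_p\tau/\kappa$. ∎

## V. Analysis of an Example

Let $M=K=2$, $\gamma=1/m$, and $p^j=(1/2,1/2)$ for all agents. Let $r$ be a positive perfect square, and give every agent $Z_{\theta_1}=(r+\sqrt r,\ r-\sqrt r)$. We compare two training records for $\theta_2$.

A record $Z$ of size $R$ has limiting belief $(R+1)\binom{R}{Z_1}2^{-R}$. By Stirling's formula, the odds of $\theta_1$ tend to the values in the table as $r\to\infty$. Both normalized beliefs are therefore bounded below uniformly in $r$ and $m$. Theorems 1 and 2 then determine the optimal cost up to absolute constants.

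| | Equal training | Unequal training |
|---|---|---|
| $Z_{\theta_2}$ | $(r,r)$ | $(2r,2r)$ |
| Odds of $\theta_1$ as $r\to\infty$ | $e^{-1}$ | $e^{-1}/\sqrt2$ |
| $V_{\theta_1\theta_2}$ | $4r/m$ | $4r/m$ |
| $\Vert s_{\theta_1\theta_2}\Vert_2$ | $0$ | $2r/\sqrt m$ |
| $\zeta$ | $\sqrt r/m$ | $(r+\sqrt r)/m$ |
| Order of the optimal $\mathbb E_p\tau$ | $r/m+\log(1+m)$ | $r/\sqrt m+\log(1+m)$ |

The first-order variance is the same in both cases. Yet for $r\ge m\log(1+m)$, doubling the training of one die multiplies the optimal cost by order $\sqrt m$. Unequal training adds curvature to the log-odds. An exact sampler must then guard against small perturbations of all $m$ dice in unknown directions, which is what the mixture in the last step of Theorem 2 exploits.

## VI. Conclusions

The limiting beliefs of social learning with uncertain models can be sampled exactly after finitely many observations, for any training data. The proposed rule needs $O(T(p))$ signals per agent in expectation, and a time-varying directed network adds a delay of at most $2mB$. Under condition (3), which always holds for equal training sizes, no exact rule improves the number of signals by more than a constant factor.

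We have not optimized the dependence on $K$ and $\alpha$. The lower bound also weakens when all of an agent's best-trained hypotheses are nearly excluded, and the optimal cost in that regime is open. Finally, our implementation uses identifiers and flooding, which the update rule of [2] does not need. It would be useful to obtain the same guarantees with push-sum messages alone.
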